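# Base-Station Hopping and the Downlink Capacity Region of CDMA Networks Under Metric Path Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, to within a constant factor, the throughputs that a multi-cell CDMA downlink can deliver when powers, rates, and base-station assignments are optimized jointly and may change in every slot. The base-stations and mobiles may lie anywhere in any metric space, and the path-loss exponent may be any positive number. We assume bounded shadowing and noise variation, a positive orthogonality factor, and throughputs that saturate at a bounded signal quality. Power is limited either in total, or at each base-station with a margin over the noise. The region is described by one eigenvalue inequality and explicit linear inequalities. A constant fraction of it is attained without inter-cell scheduling. Each mobile hops among nearby base-stations by a random rule that ignores the traffic, and its power, which is the same in every slot, is found by a distributed iteration. This gives a constant-factor approximation, measured in throughput, for every concave increasing objective. We also show that cell powers that are constant in time can lose a logarithmic factor, and that cell powers that ignore the traffic can lose an unbounded factor in the plane when the exponent is at most two.**

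***Index Terms*—Base-station assignment, capacity region, CDMA networks, distributed power control, nonconvex optimization.**

## I. Introduction

A cellular downlink must decide which base-station serves each mobile, with what power, and at what rate. Moving a mobile to another base-station also moves the source of the interference that it causes, so these decisions are coupled across the network. The cells may moreover take turns in time. Two basic questions are which throughputs can be obtained by all these means together, and how much coordination among the cells is needed to obtain them.

For the uplink, Hanly [2] and Yates and Huang [3] gave distributed iterations that find a feasible assignment and feasible powers whenever these exist. Their argument does not carry over to the downlink [4]. Rashid-Farrokhi *et al.* [5] treat the downlink through a virtual uplink, for given signal quality targets and a single time slot. Sun *et al.* [6] show that the max-min problem is NP-hard when each base-station has its own power limit. Lee, Mazumdar, and Shroff [1] consider heterogeneous mobiles with bounded data rates and obtain an asymptotically optimal allocation for one cell. For several cells, they keep every base-station at full power and reassign mobiles according to congestion prices. They point out that the first choice may be inefficient and that the second need not converge to an optimum. Pricing has since been combined with iterative power control [7], and distributed allocation is known to match centralized allocation in its scaling with the number of randomly placed users [8]. These results do not bound the distance from the joint optimum in a given network.

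More is known when each receiver has a prescribed transmitter. Feasibility in one slot is then an eigenvalue condition [9]. Kesselheim gives a constant-factor approximation for the number of simultaneous links [10] and a logarithmic one for flexible rates [11]. For weighted selection and scheduling, Halldórsson and Tonoyan [12] obtain a factor $O(\log^*\Delta)$, where $\Delta$ is the ratio of link lengths, provided that the path-loss exponent exceeds the dimension. They also obtain the rate $\Omega(1/\log^*\Delta)$ on a minimum spanning tree, and show that it is tight for that tree [13]. We know of no published constant-factor description of the downlink region with free assignment and time sharing.

In this paper, we give such a description for the model of [1]. The gains must follow a power law in some metric, up to bounded shadowing, and the rates, noise levels, and power limits must satisfy the assumptions of Section II. Nothing is assumed about the density of the base-stations or the dimension of the space. In particular, the result covers free-space propagation, where interference from distant cells cannot be neglected.

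We next show that a simple scheme attains a constant fraction of the region. It reverses the division of labor in [1]: the powers adapt to the traffic and the assignment does not. Each mobile hops among nearby base-stations by a random rule that depends only on its own position and those of the base-stations. It requests a power proportional to the median of the total power that it receives, divided by the gain from its base-station. This iteration belongs to the framework of [4]. Thus, *up to a constant factor, the downlink has a distributed solution of the kind known for the uplink*, even when compared with centralized time sharing. We also prove that fixing the cell powers cannot give this guarantee.

Our proofs use ideas from potential theory. The level-set argument in Appendix II follows Grigor'yan and Verbitsky [15]. The ordering argument in Appendix IV, and the use of the exponential of a potential, follow the theory of quasi-metric kernels of Frazier, Nazarov, and Verbitsky [14]. The hopping rule adapts the usual construction of a Cantor subset of a uniformly perfect set [16]. We prove every estimate that we need.

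Section II gives the model, and Section III describes the capacity region. The assignment rule is presented in Section IV and the power and rate allocation in Section V. Section VI examines fixed cell powers, and Section VII concludes.

## II. System Model

The base-stations form a set $S$ of $B$ distinct points in a metric space $(X,d)$. There are $M$ mobiles. Mobile $i$ is at a point $x_i\notin S$, and $d_i=\min_{h\in S}d(x_i,h)$. In each time slot, an *allocation* gives each mobile $i$ a base-station $h_i$ and a power $P_i\ge0$. We use the following notation:

- $G_i(h)$: path gain from base-station $h$ to mobile $i$;
- $N_i$: background noise at mobile $i$;
- $Q_h=\sum_{i:h_i=h}P_i$: cell power of base-station $h$;
- $J_i=N_i+\sum_hG_i(h)Q_h$: total power received by mobile $i$;
- $A_i(h)=J_i/G_i(h)-Q_h$: transmission environment, as in [1];
- $\theta$: orthogonality factor.

The signal to interference and noise ratio of mobile $i$ is

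$$s_i=\frac{P_i}{\theta(Q_{h_i}-P_i)+A_i(h_i)},$$

and its expected throughput at the best data rate is $U_i(s_i)$.

*Assumptions:*

(a) For some $\alpha>0$, $\kappa\ge1$, and $N>0$,
$$d(x_i,h)^{-\alpha}\le G_i(h)\le\kappa\,d(x_i,h)^{-\alpha},\qquad N\le N_i\le\kappa N.$$

(b) $0<\theta\le1$.

(c) For some $\chi\ge1$, each mobile has parameters $\eta_i>0$ and $\beta_i\in(0,1]$ such that
$$\eta_i\min(s,\beta_i)\le U_i(s)\le\chi\eta_i\min(s,\beta_i).$$

(d) The power is limited in one of two ways.

- (d1) $\sum_iP_i\le\bar P$, where $0<\bar P\le\infty$.
- (d2) $Q_h\le P_T$ for every $h$, where $P_T\ge ND^\alpha B^\zeta$, $D=\max_id_i$, and $\zeta>0$ is fixed. We may take $\zeta=0$ if $X=\mathbb R^n$ and $\alpha>n$. Under (d2), we put $\bar P=\infty$.

*Remark 1:* In [1], $U_i(s)=\max_{R\le R_i^{\max}}Rf_i(Ws/R)$, where $W$ is the chip rate and $f_i$ is the increasing packet success probability. Let $\gamma_i^*>0$ maximize $f_i(\gamma)/\gamma$, and put $\eta_i=Wf_i(\gamma_i^*)/\gamma_i^*$ and $\beta_i'=R_i^{\max}\gamma_i^*/W$. Then $U_i$ is nondecreasing, is at most $R_i^{\max}$, and equals $\eta_is$ for $s\le\beta_i'$. Hence, (c) holds with $\beta_i=\min(1,\beta_i')$ and $\chi=\max_i\max(1,\beta_i')/f_i(\gamma_i^*)$. The maximum data rates may be arbitrarily small and unequal.

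We measure the throughput of mobile $i$ in units of $\eta_i$. Its *share* is the fraction of its received power that is meant for it:

$$y_i=\frac{G_i(h_i)P_i}{J_i}=\frac{P_i}{Q_{h_i}+A_i(h_i)}.$$

Since $y_i\le s_i\le y_i/(\theta(1-y_i))$, we have

$$\min(y_i,\beta_i)\le U_i(s_i)/\eta_i\le\chi\min(2y_i/\theta,\beta_i).\tag{1}$$

The *capacity region* $\mathcal C$ is the set of vectors $u\ge0$ such that some random allocation obeying (d) has $\mathbb E\,U_i(s_i)\ge\eta_iu_i$ for all $i$. It thus allows arbitrary centralized scheduling, with interference treated as noise.

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\alpha,\kappa,\theta,\chi$ and, under (d2), on $\zeta$ or $n$. Without a subscript, they may change from line to line.

## III. Capacity Region

### A. Description of the Region

Let

$$\delta_{ij}=d_i+d_j+d(x_i,x_j),\qquad K_{ij}=\delta_{ij}^{-\alpha},$$

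including the case $i=j$. Note that $\delta$ satisfies the triangle inequality. For $u\ge0$, put $\omega_i=u_id_i^\alpha$ and $\Omega=\operatorname{diag}(\omega)$. Let $\rho(u)$ be the spectral radius of $K\Omega$, which is also the norm of the symmetric matrix $\Omega^{1/2}K\Omega^{1/2}$. The function $\rho$ is nondecreasing and homogeneous, and it involves no assignment.

*Definition 1:* Let $g\in S$ and $0\le a<a'\le\infty$. Suppose that no base-station has its distance from $g$ in $(a,a')$. Then $\{x:2a\le d(x,g)\le a'/2\}$ is a *ring*.

There are at most $B^2$ maximal rings. Let $\mathcal R$ be the set of vectors $u$ that satisfy

$$\begin{gathered}0\le u_i\le\beta_i\ \text{ for all }i,\qquad N\sum_iu_id_i^\alpha\le\bar P,\\ \rho(u)\le1,\qquad\sum_{i:x_i\in Z}u_i\le1\ \text{ for every ring }Z.\end{gathered}\tag{2}$$

**Theorem 1:** Under Assumptions (a)–(d), $c\,\mathcal R\subseteq\mathcal C\subseteq C\,\mathcal R$.

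We prove the outer bound next. The inner bound is part of Theorem 2.

### B. Outer Bound

We begin with a single slot.

*Proposition 1:* The shares of any allocation satisfy $\rho(y)\le\kappa$, $\sum_iy_i\le B$, and $N\sum_iy_id_i^\alpha\le\kappa\sum_iP_i$. The shares in any ring add up to at most $2\kappa3^\alpha$.

*Proof:* See Appendix I. ■

The matrix $K$ need not be positive semidefinite, so the eigenvalue bound does not pass directly to time averages. The next proposition replaces it by inequalities that are linear in $u$.

*Proposition 2:* For all vectors $u,\nu\ge0$,

$$\sum_i\omega_i(K\nu)_i^2\le2\cdot4^\alpha\rho(u)\,\nu^{T}K\nu.\tag{3}$$

If $u\ne0$ and $\nu=\Omega f$, where $f$ is a Perron vector of $K\Omega$, then the left side equals $\rho(u)\,\nu^TK\nu>0$.

*Proof:* See Appendix II. ■

Let $y$ be the share vector of a random allocation. Choose $\nu$ for the vector $\mathbb Ey$ as in the second statement, apply (3) to $y$, and take expectations. This gives $\rho(\mathbb Ey)\le2\cdot4^\alpha\kappa$. The other bounds in Proposition 1 are linear. Hence, (1) implies $\mathcal C\subseteq C\mathcal R$.

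## IV. Base-Station Assignment

A mobile that is far from every base-station needs a strong signal. Whichever base-station sends it will drown the mobiles close to that base-station. We therefore spread the choice so that no location is affected often.

For each integer $k$, fix a maximal set $S_k\subseteq S$ whose pairwise distances exceed $4\cdot2^k$. Choose these sets from large $k$ downward so that $S_{k+1}\subseteq S_k$. All ties are broken by a fixed ordering of $S$.

A *walk* has states $(g,\ell)$, where $g\in S$ and $\ell\ge0$. It moves as follows.

1. Find a base-station $g'$ farthest from $g$ among those within distance $\ell$ of $g$. Let $t=d(g,g')$.
2. If $t=0$, stop and output $g$.
3. Otherwise, move to $(g,t/8)$ or to $(g',t/8)$, each with probability $1/2$, and repeat.

The walk stops because $S$ is finite. For mobile $i$, let $k$ satisfy $2^k\le d_i<2^{k+1}$, and let $g$ be the point of $S_k$ nearest to $x_i$. Let $t$ be the largest distance not exceeding $2^k$ from $g$ to a base-station. We call $(g,t)$ the *group* of the mobile.

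*Base-station hopping* is the following rule. In each slot, one walk is run from each group $(g,t)$, and its output serves all the mobiles of that group. The joint distribution of the walks of different groups may be fixed arbitrarily. No traffic information is used, so the outputs can be drawn when the network is installed.

Fix a point $x$. Call $2^m$, for an integer $m$, *occupied* if some base-station has its distance from $x$ in $(2^{m-1},2^m]$. Let $n_x(r,t)$ be the number of occupied powers of two in $[r,t]$.

*Proposition 3:* Let $x\in X$ and $r>0$.

(a) The output of group $(g,t)$ is within $8t/7$ of $g$. A mobile $i$ of this group has $d(x_i,g)\le5d_i$ and $d(x_i,h_i)\le7d_i$.

(b) The output is within $r$ of $x$ with probability at most $2^{1-n_x(r,t)/7}$.

(c) Among the groups with $t>r$ and $d(x,g)\le2t$, at most six have any given value of $n_x(r,t)$.

*Proof:* See Appendix III. ■

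## V. Power and Rate Allocation

### A. Congestion Levels and Prices

Fix a nonzero $u\in\mathcal R$, and write $e_l(x)=d_l+d(x,x_l)$. For $r\ge0$, define the *congestion level* at position $x$ and scale $r$, and its rate of decrease, by

$$\Phi(x,r)=\sum_l\frac{\omega_l}{(r+e_l(x))^\alpha},\qquad\psi(x,r)=-r\frac{\partial\Phi(x,r)}{\partial r}.$$

Put $\Phi_i=\Phi(x_i,d_i)=(K\omega)_i$ and $E(x,r)=\{l:e_l(x)\le r\}$. The triangle inequality gives

$$\Phi(x,r)\ge\Phi\big(x',r+d(x,x')\big).\tag{4}$$

*Proposition 4:* Let $\sigma_0=2^{-\alpha-1}$.

(a) $\sum_{l\in E(x,r)}\omega_l\le(2r)^\alpha$ and $\psi(x,r)\le C_0$.

(b) For $0\le\sigma\le\sigma_0$ and $r>0$, we have $\sum_i\omega_ie^{\sigma\Phi_i}\le2\sum_i\omega_i$ and
$$\sum_{i\in E(x,2r)}\omega_ie^{\sigma(\Phi_i-\Phi(x,r))}\le Cr^\alpha\psi(x,r).\tag{5}$$

(c) Suppose that some base-station is within $a\ge0$ of $x$, and that none has its distance from $x$ in $(a,a']$. Then $\Phi(x,a)-\Phi(x,a')\le C$.

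(d) If $d_i\le r\le t$, then $\Phi(x_i,r)-\Phi(x_i,t)\le C(1+n_{x_i}(r,t))$.

*Proof:* See Appendix IV. ■

By (d), the congestion level can rise substantially toward a mobile only across many occupied scales. By Proposition 3, a walk is unlikely to follow the mobile through all of them.

*Definition 2:* Let $L$ be a constant. Mobile $j$, served by base-station $h$, *hits* mobile $i$ if

$$2\Phi\big(x_i,d(x_i,h)\big)>\Phi_i+\Phi_j+L.$$

*Proposition 5:* There is an $L$, depending only on $\alpha$, such that under hopping each mobile $i$ has probability at most $1/4$ of being hit by any mobile at all.

*Proof:* See Appendix V. ■

We fix this $L$ and give up the slots in which a mobile is hit. The remaining interference is controlled by prices, which appear only in the analysis. Let

$$\sigma=\min\{\sigma_0/3,\ \alpha/(2C_0),\ \alpha\zeta/C_0\},\qquad\lambda_i=e^{\sigma\Phi_i},$$

where the third term is present only under (d2) with $\zeta>0$.

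*Proposition 6:* If mobile $j$ is served by base-station $h$, then

$$\sum_{i\text{ not hit by }j}\lambda_i\,\omega_i\,d(x_i,h)^{-\alpha}\le C\lambda_j.$$

*Proof:* See Appendix VI. ■

Thus, a unit of power for mobile $j$ forces the mobiles that it does not hit to buy extra power worth at most $C\lambda_j$. When all demands are reduced by a constant factor, this reaction is a contraction.

*Proposition 7:* Under Assumptions (a)–(d), there is a constant $c_1\le1$ with the following property. For every $u\in\mathcal R$, there are nonrandom powers $P_i^*$ that, under hopping, obey (d) in every slot and give

$$\Pr\{y_i\ge c_1u_i\}\ge1/2\quad\text{for all }i.$$

*Proof:* See Appendix VII. ■

### B. Distributed Power Allocation

Let $v_i$ be the throughput requested by mobile $i$. The median of a random variable will mean the least number that bounds it from above with probability at least $1/2$. Starting from $P^{(0)}=0$, each mobile sets

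$$P_i^{(m+1)}=2v_i\operatorname{med}\big\{Q_{h_i}+A_i(h_i)\big\}.\tag{6}$$

The median is taken over the hopping, with the powers $P^{(m)}$. The quantity in braces equals $J_i/G_i(h_i)$, which the mobile can measure by itself.

**Theorem 2:** Under Assumptions (a)–(d), let $v\in(c_1/2)\mathcal R$. Then the iteration (6) converges, every iterate obeys (d) in every slot, and the limit gives each mobile $i$ an expected throughput of at least $v_i$. In particular, this holds for every $v\in c\,\mathcal C$.

*Proof:* Write (6) as $P^{(m+1)}=I(P^{(m)})$. There are finitely many assignments, so $I$ is continuous. It is also nondecreasing. Proposition 7, applied to $u=2v/c_1$, gives $I(P^*)\le P^*$. Hence, the iterates increase, stay below $P^*$, and converge to a fixed point.

At the fixed point, $y_i\ge2v_i$ with probability at least $1/2$. Since $2v_i\le\beta_i$, the throughput bound follows from (1). The last statement follows from the outer bound. ■

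This also completes the proof of Theorem 1. The data rate need not change from slot to slot either, since mobile $i$ may always use the rate that is best for $s_i=2v_i$.

### C. Utility Maximization

*Corollary 1:* Under Assumptions (a)–(d), let $V$ be a concave nondecreasing function of the throughputs, with computable values and supergradients at positive vectors. One can find a vector $v$, and powers that deliver it under hopping, such that

$$V(Cv)\ge V(u)\quad\text{for all }u\in\mathcal C.$$

This takes $O(M^2\log2M)$ eigenvector computations and polynomially many further operations on real numbers.

*Proof:* See Appendix VIII. ■

The corollary covers proportional fairness and max-min fairness. It also covers the multi-cell version of the problem in [1], for which $V(u)=\sum_i\eta_iu_i$. In that case, a single draw of the hopping rule is an allocation whose expected total throughput is within a constant factor of the optimum.

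## VI. Study of Fixed Cell Powers

Under our scheme, the cell powers vary with time and depend on the traffic. We now show that neither feature can be dropped. In this section, $\kappa=1$, $U_i(s)=\min(s,1)$, and there is no power limit. A base-station with a prescribed power $Q_h$ radiates that power and may allocate any part of it. Inequality (1) remains valid.

*Proposition 8:* For every $\alpha>0$ and $B=2^m\ge2$, there is a network on a line with $(c,\dots,c)\in\mathcal C$ and the following property. If the cell powers are constant in time, some mobile has expected throughput at most $2\cdot3^\alpha/(\theta\log_2B)$. This holds even if the powers are chosen with knowledge of the mobiles and the assignment varies with time.

*Proof:* See Appendix IX. ■

*Proposition 9:* Let $0<\alpha\le2$, and let $k\ge2$ be a power of two. There is a planar grid of base-stations with the following property. For every joint distribution of the cell powers, there is a set of mobiles whose optimal total throughput is at least $k^2/2$, but whose expected total throughput under that distribution is at most $70/\theta$.

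*Proof:* See Appendix X. ■

Both bounds apply to every assignment rule, including rules based on congestion prices.

## VII. Conclusion

Under metric path loss and the assumptions of Section II, the downlink capacity region is described to within a constant factor by (2). A constant fraction of it is reached by an assignment rule that ignores the traffic, together with distributed power control. Centralized scheduling and congestion-aware assignment can therefore improve on this scheme by at most a constant factor, whatever the size and layout of the network.

Our constants are large, and we have not tried to reduce them. We have assumed exact medians, and that the data of a mobile are available at the base-stations among which it hops. The theorems do not cover unbounded shadowing, or individual power limits without the margin in (d2).

## Appendix I
## Proof of Proposition 1

Let $t=d(x_j,h_j)\ge d_j$. Then $P_j=y_jJ_j/G_j(h_j)\ge y_jJ_jt^\alpha/\kappa$, which gives the power inequality. Further,

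$$G_i(h_j)P_j\ge\frac{y_jJ_j}{\kappa}\Big(\frac{t}{t+d(x_i,x_j)}\Big)^\alpha\ge\frac1\kappa K_{ij}\,y_jd_j^\alpha J_j.$$

Summing over $j$ gives $\sum_jK_{ij}y_jd_j^\alpha J_j\le\kappa J_i$. Since $J>0$, we obtain $\rho(y)\le\kappa$. The shares in one cell add up to at most one, so $\sum_iy_i\le B$.

Consider a ring with parameters $g,a,a'$. Call a base-station inner if it is within $a$ of $g$, and outer otherwise. Let $x_i$ be in the ring. For inner $h$, the ratio $d(x_i,h)/d(x_i,g)$ lies in $[1/2,3/2]$. For outer $h$, so does $d(x_i,h)/d(g,h)$. Hence, if $P_i>0$,

$$y_i\le\frac{\kappa3^\alpha P_i}{\sum_{h\text{ inner}}Q_h}\quad\text{or}\quad y_i\le\frac{\kappa3^\alpha P_i\,d(g,h_i)^{-\alpha}}{\sum_{h\text{ outer}}Q_h\,d(g,h)^{-\alpha}},$$

according to whether $h_i$ is inner or outer. Each kind of mobile contributes at most $\kappa3^\alpha$ in total.

## Appendix II
## Proof of Proposition 2

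*Lemma 1:* Let $\mu,\nu\ge0$. If $K\nu\le K\mu$ on the support of $\nu$, then $K\nu\le4^\alpha K\mu$ everywhere.

*Proof:* We first note that

$$\delta_{il}\delta_{mj}\le4\max(\delta_{lm}\delta_{ij},\ \delta_{lj}\delta_{im}).\tag{7}$$

By symmetry, we may suppose that $\delta_{lm}$ is the smallest of the four distances on the right. Then $\delta_{il}\le2\delta_{im}$ and $\delta_{mj}\le2\delta_{lj}$, which proves (7).

Assume $\nu\ne0$ and fix $i$. Minimize $\frac12\xi^TK\xi-(K\xi)_i$ over the vectors $\xi\ge0$ supported in the support of $\nu$. A minimizer exists because the entries of $K$ are positive. The first-order conditions give $(K\xi)_j\ge K_{ij}$ on the support of $\nu$, with equality on the support of $\xi$. In particular, $\xi\neq0$.

Given $l$, choose $m$ in the support of $\xi$ to minimize $\delta_{lm}/\delta_{im}$. For $j$ in that support, (7) gives $K_{lj}\le4^\alpha K_{mj}K_{il}/K_{im}$. Multiplying by $\xi_j$ and summing, we obtain $(K\xi)_l\le4^\alpha K_{il}$. Therefore,

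$$(K\nu)_i\le\nu^TK\xi\le\mu^TK\xi\le4^\alpha(K\mu)_i.\qquad■$$

Now let $u\ne0$, so that $\rho=\rho(u)>0$. A Perron vector satisfies $f=K(\Omega f/\rho)>0$. Put $z_i=(K\nu)_i/f_i$. For $t>0$, Lemma 1 gives $K(\nu1_{\{z\le t\}})\le4^\alpha tf$. Hence, with products taken componentwise,

$$K(z\nu)=\int_0^\infty K(\nu1_{\{z>t\}})\,dt\ge f\int_0^\infty(z-4^\alpha t)_+\,dt=\frac{fz^2}{2\cdot4^\alpha}.$$

Take the inner product with $\Omega f$. The left side becomes $\rho\sum_if_iz_i\nu_i=\rho\,\nu^TK\nu$, and (3) follows. The last statement follows from $K\Omega f=\rho f$.

## Appendix III
## Proof of Proposition 3

(a) The successive values of $t$ decrease by a factor of at least 8, which gives the first bound. By the maximality of $S_k$, we have $d(x_i,g)\le d_i+4\cdot2^k\le5d_i$. Finally, $t\le d_i$.

(b) We may assume that $n=n_x(r,t)>0$, so $t\ge r$. Attach to the state $(g,\ell)$ the closed ball of radius $3\ell$ about $g$. The balls of the two successors of a state are disjoint and lie in its ball. Hence, for each $s$, the probability that the walk makes $s$ moves and then has $x$ in its ball is at most $2^{-s}$.

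Consider a run whose output is within $r$ of $x$. Let $(g_p,\ell_p)$ be its states and $t_p$ the distances found, so that $\ell_0=t$ and $\ell_{p+1}=t_p/8$. Let $s$ be the last index with $\ell_s\ge r$. For $p\le s$, put $\tau=\max(t_p,r)\le\ell_p$. Then

$$d(x,g_p)\le r+8t_p/7\le3\tau,$$

so the ball of state $p$ contains $x$.

Every base-station is either within $t_p$ of $g_p$ or farther than $\ell_p$ from it. If its distance $w$ from $x$ exceeds $4\tau$, it is of the second kind, and $w>\ell_p-3\tau>\ell_p-w$. Thus, $w\le4\tau$ or $w>\ell_p/2$.

Let $a=\max(\ell_{p+1},r)\ge\tau/8$. An occupied power of two in $[a,\ell_p]$ must lie in $[a,64a)$ or in $(\ell_p/2,\ell_p]$, so there are at most seven. The intervals $[a,\ell_p]$ for $p\le s$ cover $[r,t]$. Hence, $s\ge\lceil n/7\rceil-1$, and the bound follows.

(c) Consider the groups in question that have $t\in(2^{m-1},2^m]$. Each arises from a level $k\ge m$, so $g\in S_m$. Two such points $g$ are within $4\cdot2^m$ of each other and therefore coincide. Moreover, $t$ is the largest distance not exceeding $2^m$ from $g$ to a base-station. Hence, there is at most one group for each $m$.

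List the values of $t$ as $t_1<t_2<\cdots$. Then $t_{p+2}>2t_p$ and $t_{p+6}>8t_{p+2}$. In the first step of the walk of group $p+2$, one of the base-stations $g,g'$ has its distance from $x$ in $[t_{p+2}/2,3t_{p+2}]$. This gives an occupied power of two in $(t_p,t_{p+6}]$. Thus, $n_x(r,t_{p+6})>n_x(r,t_p)$.

## Appendix IV
## Proof of Proposition 4

Write $\omega(E)=\sum_{l\in E}\omega_l$ and $e_l=e_l(x)$. The operator $K\Omega$ has norm at most one for the inner product weighted by $\omega$. Hence, for every set $E$ of mobiles and every $m\ge0$,

$$\sum_{i\in E}\omega_i\big((K\Omega)^m1_E\big)_i\le\omega(E).\tag{8}$$

(a) In $E=E(x,r)$, we have $\delta_{il}\le2r$. Thus, (8) with $m=1$ gives $\omega(E)\le(2r)^\alpha$. Now
$$\psi(x,r)=\alpha r\sum_l\omega_l(r+e_l)^{-\alpha-1}.$$
The terms with $e_l\le r$ contribute at most $C$. Those with $2^{p-1}r<e_l\le2^pr$ contribute at most $C2^{-p}$. Summing over $p\ge1$ gives $\psi\le C_0$.

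(b) Expand $(\sum_{l\in E}K_{il}\omega_l)^m$, and order the indices of each term so that $\delta_{il_1}\le\dots\le\delta_{il_m}$. Then $\delta_{l_{p-1}l_p}\le2\delta_{il_p}$, and so

$$\Big(\sum_{l\in E}K_{il}\omega_l\Big)^m\le m!\,2^{\alpha m}\big((K\Omega)^m1_E\big)_i.$$

By (8) and the exponential series,

$$\sum_{i\in E}\omega_i\exp\Big(\sigma\sum_{l\in E}K_{il}\omega_l\Big)\le2\omega(E).\tag{9}$$

Taking $E$ to be the set of all mobiles proves the first claim.

Next, take $E=E(x,4r)$, $i\in E(x,2r)$, and $l\notin E$. Then $\delta_{il}\ge e_l-2r\ge\frac25(r+e_l)$. The mean value theorem gives

$$K_{il}\le(r+e_l)^{-\alpha}+Cr(r+e_l)^{-\alpha-1}.$$

By (a), $\sum_{l\notin E}K_{il}\omega_l\le\Phi(x,r)+C$. Thus, (9) bounds the left side of (5) by $C\omega(E)$. Finally, $\psi(x,r)\ge\alpha r(5r)^{-\alpha-1}\omega(E)$.

(c) Let $g$ be a base-station within $a$ of $x$. We split the terms of $\Phi(x,a)-\Phi(x,a')$ into three sets.

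- Those with $e_l<11a$ contribute at most $22^\alpha$, by (a). There are none if $a=0$.
- Those with $e_l>a'/8$ contribute at most $\sum\alpha a'\omega_le_l^{-\alpha-1}\le9^{\alpha+1}\psi(x,a')$.
- Each remaining term is at most $u_l$, since $e_l\ge d_l$.

If the third set is nonempty, then $a'\ge88a$, and no base-station has its distance from $g$ in $(2a,a'/2)$. For $l$ in this set, $11a\le e_l\le2d(x,x_l)+a$. Hence, $4a\le d(x_l,g)\le a'/4$. The set therefore lies in a ring and contributes at most one.

(d) Let $n=n_{x_i}(r,t)$. Remove from $(r,t]$ the intervals $(2^{m-1},2^m]$ that belong to the $n$ occupied powers of two, and also the dyadic interval that contains $t$. On each of these, $\Phi(x_i,\cdot)$ decreases by at most $C_0\ln2$. At most $n+1$ intervals remain. Since $r\ge d_i$, part (c) applies to each of them.

## Appendix V
## Proof of Proposition 5

Fix $i$, and write $\phi(r)=\Phi(x_i,r)$ and $n=n_{x_i}$. The constants in this proof depend only on $\alpha$, and not on $L$. Suppose that a mobile $j$, of group $(g,t)$ and level $k$, hits $i$. Let $r=d(x_i,h_j)\ge d_i$.

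By (4), Proposition 3(a), and Proposition 4(a) and (c),

$$\Phi_j\ge\Phi(g,12\cdot2^k)\ge\Phi(g,2^k)-C\ge\Phi(g,t)-C.$$

Since $d(x_i,g)\le r+8t/7$, we also have
$$\Phi(g,t)\ge\phi(r+3t)\ge\phi(\max(r,t))-C.$$
The definition of a hit now gives

$$\phi(r)-\phi(\max(r,t))>\big(\Phi_i-\phi(r)\big)+L-C.\tag{10}$$

Here $\Phi_i-\phi(r)\ge0$. For large $L$, Proposition 4(a) forces $r<t/2$. Hence, $d(x_i,g)\le2t$.

Let $q=\lfloor\Phi_i-\phi(r)\rfloor$. By (10),

$$(\Phi_i-q-1)-\phi(t)\ge q+L-C>0.$$

The function $\phi$ is continuous and strictly decreasing. Thus, there is a unique $r_q\in(r,t)$ with $\phi(r_q)=\Phi_i-q-1$, and it depends only on $i$ and $q$. For large $L$, Proposition 4(d) gives $n(r_q,t)\ge c(q+L)$.

Consequently, if $i$ is hit, then for some integer $q\ge0$ there is a group with

$$t>r_q,\qquad d(x_i,g)\le2t,\qquad n(r_q,t)\ge c(q+L)$$

whose output is within $r_q$ of $x_i$. By Proposition 3(b) and (c), the probability of this event is at most

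$$\sum_{q\ge0}\ \sum_{m\ge c(q+L)}6\cdot2^{1-m/7}.$$

This is below $1/4$ for large $L$.

## Appendix VI
## Proof of Proposition 6

Let $i$ not be hit by $j$, and put $r_i=d(x_i,h)\ge d_i$. For $r\in[2r_i,4r_i]$, we have $i\in E(h,2r)$ and $r_i^{-\alpha}\le4^\alpha r^{-\alpha}$. Also, $\Phi(h,r)\le\Phi(x_i,r_i)$ by (4). Put

$$Y_i(r)=\Phi_i-\Phi(h,r),\qquad Z(r)=\Phi(h,r)-\Phi_j.$$

Since $i$ is not hit, $Z\le Y_i+L$. Therefore,

$$\frac{\lambda_i}{\lambda_j}=e^{\sigma(Y_i+Z)}\le\begin{cases}e^{\sigma Y_i}e^{-\sigma|Z|},&Z\le0,\\ e^{2\sigma L}e^{3\sigma Y_i}e^{-\sigma|Z|},&Z>0.\end{cases}$$

Integrate over $[2r_i,4r_i]$ with respect to $dr/r$, sum over $i$, and apply (5) with exponent $\sigma$ or $3\sigma$. We obtain

$$\sum_{i\text{ not hit by }j}\lambda_i\omega_ir_i^{-\alpha}\le C\lambda_j\int_0^\infty e^{-\sigma|Z(r)|}\psi(h,r)\frac{dr}r.$$

Since $\psi(h,r)\,dr/r=-dZ$, the integral is at most $2/\sigma$.

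## Appendix VII
## Proof of Proposition 7

The case $u=0$ is trivial. Otherwise, let

$$\Gamma_{ij}=\mathbb E\big[d(x_i,h_j)^{-\alpha}1\{j\text{ does not hit }i\}\big].$$

Proposition 6 gives $\sum_i\lambda_i\omega_i\Gamma_{ij}\le C_2\lambda_j$. Let $0<\varepsilon\le\varepsilon_0=\min\{1/4,1/(2C_2)\}$. The matrix $\varepsilon\Omega\Gamma$ has norm at most $1/2$ for the norm $\sum_i\lambda_i|P_i|$. Hence, the equations

$$P_i^*=\varepsilon\omega_i\big(N+(\Gamma P^*)_i\big)\tag{11}$$

have a nonnegative solution.

*Shares.* By Proposition 5 and Markov's inequality, with probability at least $1/2$ mobile $i$ is not hit and $\sum_jP_j^*d(x_i,h_j)^{-\alpha}\le4(\Gamma P^*)_i$. In that event, $J_i\le4\kappa(N+(\Gamma P^*)_i)$. Since $G_i(h_i)\ge(7d_i)^{-\alpha}$, we get $y_i\ge c_1u_i$ with $c_1=\varepsilon/(4\kappa7^\alpha)$.

*Limit (d1).* By Proposition 4(b),

$$\sum_iP_i^*\le\sum_i\lambda_iP_i^*\le2\varepsilon N\sum_i\lambda_i\omega_i\le4\varepsilon N\sum_i\omega_i\le\bar P.$$

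*Limit (d2).* Fix a base-station $o$. We repeat the last estimate with prices concentrated near $o$. Put

$$\phi(r)=\Phi(o,r),\quad a_i=D+e_i(o),\quad F(r)=r^{-\alpha}e^{-2\sigma\phi(r)},\quad\Lambda_i=\lambda_iF(a_i).$$

The function $F$ is nonincreasing because $2\sigma C_0\le\alpha$. Also, $F(r/20)\le20^\alpha F(r)$. By (4), $\Phi_j\ge\phi(a_j)$, and so

$$\Lambda_j\ge a_j^{-\alpha}e^{-\sigma\phi(a_j)}.\tag{12}$$

For $r\in[a_i/2,a_i]$, we have $i\in E(o,2r)$ and $\Lambda_i\le\lambda_iF(r)$. Integrating as in Appendix VI and using (5), we get

$$\sum_{i:a_i\le t}\omega_i\Lambda_i\le C\int_0^te^{-\sigma\phi(r)}\psi(o,r)\frac{dr}r\le Ce^{-\sigma\phi(t)}.\tag{13}$$

We claim that, under hopping, Proposition 6 also holds with $\Lambda$ in place of $\lambda$. For the terms with $a_i\ge a_j/20$, this follows from Proposition 6 and $F(a_i)\le20^\alpha F(a_j)$. If $a_i<a_j/20$, then $D<a_j/20$, and

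$$d(x_i,h_j)\ge a_j-9D-a_i\ge a_j/2.$$

By (13) and (12), these terms also add up to at most $C\Lambda_j$. This proves the claim.

For a small enough constant $\varepsilon$, (11) and (13) now give $\sum_i\Lambda_iP_i^*\le C\varepsilon N$. A mobile $j$ served by $o$ has $D\le a_j\le9D$. By (12), in every slot,

$$Q_o\le C\varepsilon ND^\alpha e^{\sigma\phi(D)},\tag{14}$$

where $C$ does not depend on $\varepsilon$.

It remains to bound $\phi(D)$. The bound on the shares, used with $\varepsilon=\varepsilon_0$, and the inequality $\sum_iy_i\le B$ give $\sum_iu_i\le CB$. Hence, $\phi(B^{1/\alpha}D)\le C$. Proposition 4(a) then gives $\phi(D)\le C+(C_0/\alpha)\ln B$. For $\zeta>0$, it follows that $e^{\sigma\phi(D)}\le CB^\zeta$.

If $X=\mathbb R^n$ and $\alpha>n$, then $E(o,2^pD)$ is covered by $C2^{pn}$ sets of the form $E(x,2D)$. Proposition 4(a) gives $\phi(D)\le C\sum_{p\ge0}2^{p(n-\alpha)}\le C$.

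In both cases, (14) yields $Q_o\le P_T$ for a small enough constant $\varepsilon$.

## Appendix VIII
## Proof of Corollary 1

Let $\mathcal C\subseteq C_3\mathcal R$. Define a convex set $\mathcal K$ by the linear constraints in (2) and the inequalities

$$\sum_iu_id_i^\alpha(K\nu)_i^2\le2\cdot4^\alpha\,\nu^TK\nu\quad\text{for all }\nu\ge0.$$

By Proposition 2, $\mathcal R\subseteq\mathcal K$. Put $b_i=\min(\beta_i,\bar P/(Nd_i^\alpha))$. The vector whose only nonzero coordinate is $u_i=b_i$ lies in $\mathcal R$. Hence,
$$\prod_i[0,b_i/M]\subseteq\mathcal K\subseteq\prod_i[0,b_i].$$

Run the central-cut ellipsoid method [17], starting from the smallest ellipsoid that contains $2C_3\prod_i[0,b_i]$. At a center $u$, proceed as follows.

- If $u$ has a nonpositive coordinate, or $u/(2C_3)$ violates a linear constraint in (2), cut by that constraint.
- Otherwise, if $\rho(u)>4^{\alpha+1}C_3$, the second statement of Proposition 2 gives a violated inequality of $2C_3\mathcal K$. Cut by it.
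- Otherwise, record $u$ and cut by a supergradient of $V$. If the supergradient is zero, stop, since $u$ maximizes $V$.

For any $u^*\in\mathcal C$, the box $u^*+C_3\prod_i[0,b_i/M]$ lies in $2C_3\mathcal K$, and $V\ge V(u^*)$ on it. Each step multiplies the volume by at most $e^{-1/(2M+2)}$. After $O(M^2\log2M)$ steps, some point of the box has therefore been cut off, necessarily by a cut of the third kind. By concavity, the best recorded point $u$ has $V(u)\ge V(u^*)$.

This point lies in $4^{\alpha+1}C_3\mathcal R$. Scale it into $\mathcal R$ and solve (11). The matrix $\Gamma$ can be computed exactly, because distinct runs of a walk have distinct outputs, so that each walk has at most $B$ runs. Proposition 7 and (1) complete the proof.

## Appendix IX
## Proof of Proposition 8

Choose $0<q\le1/3$ with $q^{\alpha/2}\le1/6$. Start from $[0,1]$ at level 0. Replace each interval of level $k$ by its two end subintervals of length $q^{k+1}$. Put the base-stations at the left endpoints of the intervals of level $m$. Put a mobile $i$ at the midpoint of each interval $I_i$ of level $k<m$. Then $q^k/6\le d_i\le q^k/2$.

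Let mobiles $i,j$ have levels $k,k'$, and let the smallest interval that contains both $I_i$ and $I_j$ have level $p$. Then $\delta_{ij}\ge q^p/6$, and

$$(d_id_j)^{\alpha/2}K_{ij}\le3^\alpha6^{-(k+k'-2p)}.$$

The number $k+k'-2p$ is their distance in the binary tree of intervals. At most $3^t$ nodes are at distance $t$ from a given node, so $\rho(1,\dots,1)\le2\cdot3^\alpha$.

A mobile of level $k$ in a ring with parameters $g,a,a'$ has $d(x_i,g)\le2d_i\le q^k$. Hence, the ring contains at most two mobiles of that level, and $a\le q^k/2$ and $a'\ge q^k/3$. It cannot also contain a mobile of level $k+2$ or more, since the base-station at distance $(1-q)q^{k+1}$ from $g$ would then contradict Definition 1. Thus, each ring contains at most four mobiles. By Theorem 1, $(c,\dots,c)\in\mathcal C$.

Now fix the cell powers, not all zero, and let $Q(I)$ be their sum over $I$. The base-stations in $I_i$ are within $3d_i$ of $x_i$, so $P_i\ge y_iJ_id_i^\alpha\ge3^{-\alpha}y_iQ(I_i)$. Therefore,

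$$\sum_iQ(I_i)\,\mathbb Ey_i\le3^\alpha Q([0,1]),\qquad\sum_iQ(I_i)=mQ([0,1]).$$

Some mobile has $\mathbb Ey_i\le3^\alpha/m$, and (1) gives the result.

## Appendix X
## Proof of Proposition 9

Take an $n\times n$ unit grid, where $n=2^m$ is large, and divide it into $k\times k$ blocks. Define $\varepsilon<1/2$ by $(2\varepsilon)^\alpha k^2=1/2$. For each block, consider the set of mobiles that has one mobile at distance $\varepsilon$ from each base-station of the block. If only these base-stations transmit, at the same large power, every share is at least $1/2$. The optimum for this set of mobiles is therefore at least $k^2/2$.

Fix cell powers $Q$, and put $\pi_i(h)=G_i(h)Q_h/J_i$. For the mobiles of any block,
$$\sum_iy_i\le\sum_h\max_i\pi_i(h).$$
Call $h$ *near* the block if it is within $2k$ of its center. The mobiles are within $k$ of the center. As in Appendix I, the base-stations that are not near contribute at most $3^\alpha\le9$.

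Call $h$ *strong* if $\pi_i(h)\ge k^{-2}$ for a mobile of some block to which $h$ is near. At most $25k^2$ base-stations are near a block, so those that are not strong contribute at most 25.

Let $H$ be the set of strong base-stations. For $h\in H$ and the corresponding mobile $i$, we have $d(x_i,h)\ge\varepsilon$, and $d(x_i,g)\le4k\,d(g,h)$ for $g\ne h$. Since $\alpha\le2$,

$$\sum_{g\ne h}Q_g\,d(g,h)^{-2}\le TQ_h,\qquad T=k^2(4k/\varepsilon)^\alpha.$$

Divide by $Q_h$, sum over $H$, and use $Q_g/Q_h+Q_h/Q_g\ge2$. This gives $\sum d(g,h)^{-2}\le T|H|$, where the sum runs over ordered pairs of distinct points of $H$.

For $1\le p\le m$, the Cauchy–Schwarz inequality shows that at least $4^p|H|^2/n^2-|H|$ such pairs share a dyadic square of side $2^p$. Weight this count by $4^{-p}$ and sum over $p$. Each pair receives a total weight of at most $3d(g,h)^{-2}$. Hence,

$$m|H|^2/n^2-|H|\le3T|H|,\qquad\text{so}\qquad|H|\le(3T+1)n^2/m.$$

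Each base-station is near at most 25 of the $n^2/k^2$ blocks. Choose $m\ge25k^2(3T+1)$. Then, for any distribution of $Q$, some block has at most one strong base-station near it in expectation. For its mobiles, $\mathbb E\sum_iy_i\le9+25+1=35$. By (1), their expected total throughput is at most $70/\theta$.

## References

[1] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Joint resource allocation and base-station assignment for the downlink in CDMA networks," *IEEE/ACM Trans. Netw.*, vol. 14, no. 1, pp. 1–14, 2006.

[2] S. V. Hanly, "An algorithm for combined cell-site selection and power control to maximize cellular spread spectrum capacity," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, pp. 1332–1340, 1995.

[3] R. D. Yates and C.-Y. Huang, "Integrated power control and base-station assignment," *IEEE Trans. Veh. Technol.*, vol. 44, no. 3, pp. 638–644, 1995.

[4] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, pp. 1341–1347, 1995.

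[5] F. Rashid-Farrokhi, K. J. R. Liu, and L. Tassiulas, "Downlink power control and base station assignment," *IEEE Commun. Lett.*, vol. 1, no. 4, 1997.

[6] R. Sun, M. Hong, and Z.-Q. Luo, "Joint downlink base station association and power control for max-min fairness: Computation and complexity," *IEEE J. Sel. Areas Commun.*, vol. 33, no. 6, 2015.

[7] K. Shen and W. Yu, "Distributed pricing-based user association for downlink heterogeneous cellular networks," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 6, 2014.

[8] D. Gesbert and M. Kountouris, "Joint power control and user scheduling in multicell wireless networks: Capacity scaling laws," arXiv:0709.2851, 2007.

[9] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," *IEEE Trans. Veh. Technol.*, vol. 41, no. 1, 1992.

[10] T. Kesselheim, "A constant-factor approximation for wireless capacity maximization with power control in the SINR model," in *Proc. ACM-SIAM SODA*, 2011.

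[11] T. Kesselheim, "Approximation algorithms for wireless link scheduling with flexible data rates," in *Proc. ESA*, 2012.

[12] M. M. Halldórsson and T. Tonoyan, "How well can graphs represent wireless interference?" in *Proc. ACM STOC*, 2015.

[13] M. M. Halldórsson and T. Tonoyan, "Wireless aggregation at nearly constant rate," arXiv:1712.03053, 2017.

[14] M. Frazier, F. Nazarov, and I. E. Verbitsky, "Global estimates for kernels of Neumann series and Green's functions," *J. London Math. Soc.*, vol. 90, 2014.

[15] A. Grigor'yan and I. E. Verbitsky, "Pointwise estimates of solutions to nonlinear equations for nonlocal operators," *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, vol. 20, 2020.

[16] P. Järvi and M. Vuorinen, "Uniformly perfect sets and quasiregular mappings," *J. London Math. Soc.*, vol. 54, 1996.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin, Germany: Springer, 1988.
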